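# Distributed Dual Free Optimization with Moving Stragglers: Nearly Optimal Time for Sums of Non-convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huo and Huang gave a linear rate for asynchronous dual free coordinate ascent on a convex sum of non-convex losses. Their bound on the number of outer loops is cubic in the condition number $\kappa$ and quadratic in the largest delay. Faster methods have since been found for this class, but on partitioned data they wait for the slowest machine at every step. We give a dual free method whose running time grows as $\sqrt\kappa$, with a coefficient that involves the quadratic and quartic means of the delays in place of their maximum. The slow machines may be unknown and may change at any moment. We also prove a lower bound for all randomized algorithms, valid even for quadratic losses and fixed, known speeds. With $K$ workers and at high accuracy, the two bounds agree up to a factor $K^{o(1)}$, apart from one logarithm in the term that does not involve $\kappa$.

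## 1 Introduction

We study the regularized finite-sum problem

$$\min_{w\in\mathbb R^d}P(w):=f(w)+\frac\lambda2\|w\|^2,\qquad f(w)=\frac1n\sum_{i=1}^n\phi_i(w).\tag{1}$$

Each $\phi_i$ is $L$-smooth, $f$ is convex, and $\kappa=L/\lambda$. Ridge and logistic regression have convex losses. In the shift-and-invert approach to principal component analysis [2], only the average is convex. The samples are split evenly among $K$ workers, and one message reports on $H$ samples. A pass over local data therefore takes $m=n/(KH)$ messages.

In [1], Huo and Huang extended dual free SDCA [3] to an asynchronous method, Dis-dfSDCA. For non-convex losses and delays of at most $\bar\tau$ iterations, their theorem prescribes

$$O\Big(\Big(\big(\bar\tau^2+\tfrac1H\big)\kappa^2+\bar\tau^2\kappa^3+\frac nH\Big)\log\frac1\varepsilon\Big)\tag{2}$$

outer loops, each longer than $\bar\tau$ iterations. The best later guarantee we know for this class is that of Katyusha X [4]. With mini-batches of size $KH$, it needs $O((m+\sqrt{\kappa m}+\sqrt\kappa\,mn^{-1/4})\log\frac1\varepsilon)$ synchronous rounds.

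Other work on delays treats different settings. The asynchronous variance-reduced methods of [5, 6, 7] let every worker read every sample. The partitioned-data methods of [8, 9] require convex local objectives, and [9] also assumes memoryless delays.

Multi-rate methods come closest to our goal. Zhang and Jaillet [10] obtain rates governed by averages of the update periods, or of their squares, for convex blocks with prescribed periods. Kovalev and Borodich [11] nest accelerated loops over several convex summands. Kovalev et al. [12] treat two summands, one of which may be non-convex. All three decide in advance which part is evaluated rarely.

Two difficulties remain. A straggler usually cannot be identified in advance, and the sum over the workers who did answer need not be convex. We handle both. Suppose only that the $k$-th largest response time never exceeds $\tau_k$, and write $\|\tau\|_r=(\frac1K\sum_k\tau_k^r)^{1/r}$. Our method reaches relative accuracy $\varepsilon$ in time $K^{o(1)}\,\mathcal T\log\frac1\varepsilon$, where

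$$\mathcal T=m\|\tau\|_\infty+\sqrt\kappa\,\Big(\|\tau\|_2+\frac m{n^{1/4}}\|\tau\|_4\Big).\tag{3}$$

This is Theorem 2, and Theorem 3 shows that it is nearly optimal. For comparison, waiting for all workers in Katyusha X costs $\|\tau\|_\infty(m+\sqrt{\kappa m}+\sqrt\kappa\,mn^{-1/4})\log\frac1\varepsilon$.

The gain can be polynomial. Let one worker at a time be $\sqrt K$ times slower than the rest, and take $m=(n/K)^{1/4}$ and $\kappa\ge m^2K$. Then $\mathcal T=O(\sqrt\kappa)$, whereas the corresponding factor for Katyusha X is $\sqrt{mK\kappa}$.

## 2 Preliminary

Let $w^*$ minimize $P$, and let $P^*=P(w^*)$. For a differentiable function $G$, put

$$\ell_G(u;\xi)=G(\xi)+\langle\nabla G(\xi),u-\xi\rangle,\qquad D_G(u,\xi)=G(u)-\ell_G(u;\xi).$$

### 2.1 Requests and Response Times

Worker $k$ stores an index set $I_k$ of size $n/K\ge H$. Its objective is $f_k=\frac1n\sum_{i\in I_k}\phi_i$, so $f=\sum_kf_k$.

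A *request* to worker $k$ consists of one point and at most $H$ indices from $I_k$. If it is issued at time $t$, the gradients arrive at time $t+\delta_k(t)$, unless a newer request to that worker has replaced it. The response time $\delta_k(t)>0$ includes finishing or dropping any earlier job. Server arithmetic is free.

The functions $\delta_k$ are fixed before the run and unknown to the algorithm. Random delays that are independent of the algorithm's random choices are covered by conditioning.

### 2.2 Dual Free Coordinate Ascent with Unequal Rates

Dis-dfSDCA maintains $w=\frac1{\lambda n}\sum_i\alpha_i$. It updates $\alpha_i\leftarrow\alpha_i-\eta\lambda n(\alpha_i+\nabla\phi_i(\hat w))$ at a stale point $\hat w$. The proof of (2) treats each residual as an unbiased estimate of $\nabla P(\hat w)$. On partitioned data, bounded delay does not imply this, and the method can diverge.

Take $n=K=2$, $H=d=1$, $\phi_1=-3\lambda w^2+b_1w$ and $\phi_2=3\lambda w^2+b_2w$. In each outer loop, let the workers start from the broadcast point and report in the order $1,1,2$. With $s=2\eta\lambda$, one loop multiplies $\alpha-\alpha^*$ by

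$$\begin{pmatrix}(1+2s)^2&6s(1+s)\\-3s&1-4s\end{pmatrix}.$$

The trace is $2+4s^2>2$, so some eigenvalue has modulus above one. Any $\alpha^*$ can be realized by choosing $b_1,b_2$. Hence for every $\eta>0$ there is an instance with unbounded iterates. For this reason we change the algorithm.

## 3 Distributed Dual Free Nested Acceleration

The method has $J$ nested levels with deadlines $h_1>\dots>h_J$, where $h_1=m\|\tau\|_\infty$. For each worker, every level keeps:

- an estimate $\alpha_k$ of the gradient of $f_k$;
- a snapshot point $\tilde w_k$, together with $\nabla f_k(\tilde w_k)$.

Two routines, Refresh and Pass, try to renew these before the deadline. They are defined in Section 3.2. A late worker is represented by its old estimate. To repair the resulting bias, each level chooses one inner call at random and asks again for the gradients which that call missed. Workers who are late again are referred to the level above.

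The loops follow Nesterov's method in its inexact proximal form [13, 14], and the estimates are those of SVRG [15]. Nesting appears in [11], extragradient correction of a non-convex summand in [12], and randomized debiasing of proximal steps in [16]. Our addition is the sampled correction that is handed upward through the levels.

### 3.1 Update of the Global Variable on the Server

Given $\Theta\ge h_1$, set

$$\rho_j=\frac{\lambda\Theta^2}{h_j^2},\qquad\eta_j=\frac1{16\rho_j},\qquad N_0=\Big\lceil\frac{12\Theta}{h_1}\Big\rceil,\qquad N_j=\Big\lceil\frac{8h_j}{h_{j+1}}\Big\rceil\quad(1\le j<J).$$

A loop that calls level $j$ uses the weights $a_t=\eta_jt/2$ and $A_t=\eta_jt(t+1)/4$. They satisfy $A_t=A_{t-1}+a_t$ and $a_t^2\le\eta_jA_t$.

**Algorithm 1: one stage, started at $w$.** Set $x_1=z_1=w$. For $t=2,\dots,N_0$:

1. Set $y_t=(A_{t-1}x_{t-1}+a_tz_{t-1})/A_t$.
2. Obtain $(x_t,g_t,\xi_t,S_t)$ from $\mathrm{Step}_1$ with objective $P$ and anchor $y_t$.
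3. Set $z_t=z_{t-1}-a_tg_t$.

The stage returns $x_{N_0}$. We start at $w^0=0$ and write $w^s$ for the point after $s$ stages.

**Algorithm 2: $\mathrm{Step}_j(G,y,\alpha,\tilde w)$.** All arguments are passed by value. Let $\Psi=G+\frac{\rho_j}2\|\cdot-y\|^2$.

1. Set $\tilde w\leftarrow\mathrm{Pass}_j(y,\tilde w)$.
2. Set $\alpha'=\mathrm{Refresh}_j(y,\alpha)$.
3. If $j<J$, set $x_0=y$ and $z_0=0$, and for $t=1,\dots,N_j$ compute
$$u_t=\frac{z_{t-1}}{1+\rho_ja_t},\qquad y_t=\frac{A_{t-1}x_{t-1}+a_t(y+u_t)}{A_t},$$
$$(x_t,g_t,\xi_t,S_t)=\mathrm{Step}_{j+1}(\Psi,y_t,\alpha',\tilde w),\qquad z_t=u_t-a_tg_t.$$
Independently select $\iota=t$ with probability $a_t/A_{N_j}$. Set
$$x^+=x_{N_j},\qquad\bar g=\sum_t\frac{a_t}{A_{N_j}}g_t,\qquad\xi=\xi_\iota,\qquad S'=S_\iota.$$
4. If $j=J$, let $x^+=\xi$ minimize $(\Psi-f)(u)+\langle\sum_k\alpha'_k,u\rangle$. Set $\bar g=0$ and $S'=\{1,\dots,K\}$.
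5. Set $\alpha''=\mathrm{Refresh}_j(\xi,\alpha)$. Let $S$ be the members of $S'$ that fail this refresh.
6. Return $(x^+,g,\xi,S)$, where
$$g=\bar g-\rho_j(\xi-y)+\sum_{k\in S'}(\alpha''_k-\alpha'_k).$$

Every $G$ that occurs is $P$ plus convex quadratics, and so is convex. In line 4, $\Psi-f$ is a known isotropic quadratic, so the minimizer is explicit.

### 3.2 Update of the Local Estimates from the Workers

In a *round of length $h$*, the server issues requests, waits exactly $h$, and ignores late workers.

$\mathrm{Pass}_j(y,\tilde w)$ runs $2\lceil m\rceil$ rounds of length $h_j/m$. In each round, every worker is asked for up to $H$ of its gradients at $y$ that have not yet been received. A worker that delivers all of them gets the snapshot $y$. The others *fail* and keep their old snapshots.

$\mathrm{Refresh}_j(u,\alpha)$ draws, for each $k$, a fresh list $\mathcal I_k$ of $H$ independent uniform indices from $I_k$. It runs two rounds of length $h_j$, one at $u$ and one at $\tilde w_k$. If worker $k$ answers both, entry $k$ of the result is

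$$\hat g_k(u)=\nabla f_k(\tilde w_k)+\frac1{KH}\sum_{i\in\mathcal I_k}\big(\nabla\phi_i(u)-\nabla\phi_i(\tilde w_k)\big).$$

Otherwise the worker *fails* and the entry is $\alpha_k$.

Given the past, the estimates $\hat g_k(u)$ are independent and unbiased. Their variances are at most $V_k(u,\tilde w_k)$, where

$$V_k(u,u'):=\frac m{n^2}\sum_{i\in I_k}\|\nabla\phi_i(u)-\nabla\phi_i(u')\|^2\le\frac{mL^2}{nK}\|u-u'\|^2\le\frac{L^2}{K^2}\|u-u'\|^2.\tag{4}$$

The timetable of rounds is deterministic. The sets of failing workers are therefore deterministic too, although unknown. Nobody fails at level 1, so $\mathrm{Step}_1$ needs no input tables and returns $S=\emptyset$.

## 4 Convergence Analysis

**Assumption 1 (Smoothness).** Each $\nabla\phi_i$ is $L$-Lipschitz, and $f$ is convex.

**Assumption 2 (Delay Profile).** There are known numbers $\tau_1\ge\dots\ge\tau_K>0$ such that, for all $t$ and $k$, the $k$-th largest of $\delta_1(t),\dots,\delta_K(t)$ is at most $\tau_k$.

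The bounded-delay model of [1] is a special case. Measure time in server iterations, with every worker reporting at least once in any $\bar\tau+1$ of them. If a worker picks up its newest request whenever it reports, we may take $\tau_k=2(\bar\tau+1)$ for all $k$.

We now fix the deadlines. Let

$$\chi=\|\tau\|_\infty/\|\tau\|_2\le\sqrt K,\qquad Q=\max\{1,\lceil\sqrt{\log\chi}\,\rceil\},\qquad R=\chi^{1/Q}.$$

Put $\theta_c=\tau_1R^{1-c}$ for $c=1,\dots,Q$, so that $\theta_Q=R\|\tau\|_2$. Let $h_1>\dots>h_J$ be the distinct numbers among the $\theta_c$ and the $m\theta_c$, and set $h_{J+1}=0$. Then $J\le2Q$. Define

$$M=50^J,\qquad\Gamma=12\cdot450^JR=e^{O(1+\sqrt{\log\chi})}.$$

Thus $\Gamma=K^{o(1)}$, uniformly in $n$, $\kappa$, $\varepsilon$ and the delays. For a flat profile it is bounded by an absolute constant.

Let $\pi(h)=\frac1K|\{k:\tau_k>h\}|$. At most $K\pi(h)$ workers are late in a round of length $h$. A worker fails a pass only by missing more than half of its rounds. Hence the fractions of workers failing a refresh and a pass at level $j$ are at most, respectively,

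$$p_j=2\pi(h_j),\qquad\tilde p_j=2\pi(h_j/m).$$

For $1\le j\le J$ and $r\ge2$, we have

$$p_{j+1}\le2\Big(\frac{R\|\tau\|_r}{h_j}\Big)^r,\qquad\tilde p_{j+1}\le2\Big(\frac{mR\|\tau\|_r}{h_j}\Big)^r.\tag{5}$$

To check this, take $s=1$ for the first bound and $s=m$ for the second. If $h_j>s\theta_1$, then $h_{j+1}\ge s\theta_1$ and the left side is zero. If $h_j\le s\theta_Q$, the right side is at least 2. Otherwise $h_{j+1}\ge h_j/R$, and Markov's inequality applies.

For a call of $\mathrm{Step}_j$, define its *defect* and its errors by

$$\Delta=G(x^+)-\ell_G(y;\xi)+\frac{\eta_j}2\|g\|^2,$$

$$B(S,\alpha,\xi)=\sum_{k\in S}\big(\alpha_k-\nabla f_k(\xi)\big),\qquad E'=B(S',\alpha',\xi),\qquad E''=B(S',\alpha'',\xi).$$

Expectations concerning a call are conditional on everything before it. The following three lemmas are proved in the appendix.

**Lemma 1.** *Every call satisfies $\mathbb Eg=\mathbb E[\nabla G(\xi)+B(S,\alpha,\xi)]$ and*

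$$\mathbb E\Delta\le\mathbb E\Big[\frac{\iota+1}2\Delta_\iota+\frac2{\rho_j}\big(\|E'\|^2+\|E''\|^2\big)-\frac{\rho_j}8\|\xi-y\|^2\Big].$$

*Here $\Delta_t$ is the defect of the $t$-th inner call. The first term is absent when $j=J$.*

Starting from a call at level 1, the selections determine a path with one call at each level. All calls on the path return the same $\xi$. Write $y^{(j)}$, $\iota_j$ and $\tilde w_k^{(j)}$ for the anchor, the selection, and the snapshots after line 1, at level $j$ of the path. Put

$$r_j=\|\xi-y^{(j)}\|^2,\qquad\mu_j=\frac1{\rho_j}\prod_{i<j}\frac{\iota_i+1}2.$$

Since $(\iota_i+1)/2\le5h_i/h_{i+1}$,

$$\mu_j\le5^J\,\frac{h_j}{h_i}\,\mu_i\qquad(i\le j).\tag{6}$$

**Lemma 2.** *A call at level 1 satisfies*

$$\mathbb E\Delta\le\mathbb E\sum_{i=1}^J\mu_i\Big(20^JY_i-\frac{\rho_i^2}8r_i\Big),\qquad Y_i:=6(p_{i+1}L)^2r_i+4\max_{|U|\le p_{i+1}K}\sum_{k\in U}V_k(\xi,\tilde w_k^{(i)}).$$

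**Lemma 3.** *A stage takes time at most $12\cdot9^J\Theta$. If each of its calls to $\mathrm{Step}_1$ satisfies $\mathbb E\Delta_t\le\frac13\mathbb ED_P(x_{t-1},\xi_t)$, the stage reduces the expected gap $P-P^*$ by a factor of at least two.*

Both theorems below use $\Theta\ge MR\sqrt\kappa\|\tau\|_2$. By (5) with $r=2$, this gives

$$p_{i+1}L\le2\rho_i/M^2.\tag{7}$$

### 4.1 Convex Case

**Assumption 3 (Convex Losses).** Every $\phi_i$ is convex.

In this case we execute line 1 of Algorithm 2 only at level 1. Following Katyusha [17], we take the snapshot at the point $x_{t-1}$ of Algorithm 1 instead of $y_t$.

**Theorem 1.** *Under Assumptions 1–3, let*

$$\mathcal T_{\rm c}=m\|\tau\|_\infty+\sqrt\kappa\Big(\|\tau\|_2+\frac m{\sqrt n}\|\tau\|_\infty\Big),\qquad\Theta=MR\,\mathcal T_{\rm c}.$$

*Each stage takes time at most $\Gamma\mathcal T_{\rm c}$, and $\mathbb E[P(w^s)-P^*]\le2^{-s}(P(0)-P^*)$.*

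*Proof.* We apply Lemma 2. By (7), the first term of $20^JY_i$ is at most $24\cdot20^JM^{-4}\rho_i^2r_i\le\rho_i^2r_i/8$.

The second term vanishes unless $p_{i+1}>0$. In that case $h_i\le\tau_1=h_1/m$, so (6) gives $\mu_i\le5^J/(m\rho_1)$. Convex $L$-smooth losses satisfy $\|\nabla\phi(\xi)-\nabla\phi(x)\|^2\le2LD_\phi(x,\xi)$. Therefore

$$\sum_kV_k(\xi,x_{t-1})\le\frac{2Lm}nD_P(x_{t-1},\xi).$$

The choice of $\Theta$ gives $\rho_1\ge M^2L/n$. Hence

$$\mathbb E\Delta\le\frac{8J\,100^J}{M^2}\,\mathbb ED_P(x_{t-1},\xi)\le\frac13\mathbb ED_P(x_{t-1},\xi).$$

Lemma 3 finishes the proof. ∎

### 4.2 Non-convex Case

We now drop Assumption 3 and run Algorithm 2 as stated. The following is our main result.

**Theorem 2.** *Under Assumptions 1 and 2, let $\mathcal T$ be as in (3) and let $\Theta=MR\,\mathcal T$. Each stage takes time at most $\Gamma\mathcal T$, and $\mathbb E[P(w^s)-P^*]\le2^{-s}(P(0)-P^*)$. In particular, relative accuracy $\varepsilon\in(0,1)$ is reached by time*

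$$\Gamma\,\Big(m\|\tau\|_\infty+\sqrt\kappa\,\|\tau\|_2+\frac{\sqrt\kappa\,m}{n^{1/4}}\|\tau\|_4\Big)\Big\lceil\log_2\frac1\varepsilon\Big\rceil.$$

*Proof.* By Lemma 3, it suffices to show that the sum in Lemma 2 is nonpositive.

Fix $i$ and a set $U$ with $|U|\le p_{i+1}K$. Each snapshot $\tilde w_k^{(i)}$ equals $y^{(a)}$, where $a\le i$ is the last level at which worker $k$ completed the pass.

By (4) and $|U|\le|U|^2$, the workers with $a=i$ contribute at most $(p_{i+1}L)^2r_i$ to $\sum_{k\in U}V_k$. Workers with a given $a<i$ failed the pass at level $a+1$, so there are at most $K\min\{p_{i+1},\tilde p_{a+1}\}$ of them. Thus

$$Y_i\le10(p_{i+1}L)^2r_i+4\sum_{a<i}\frac{mL^2}n\min\{p_{i+1},\tilde p_{a+1}\}\,r_a.$$

Bound the minimum by $p_{i+1}^{1/4}\tilde p_{a+1}^{3/4}$ and use (5) with $r=4$:

$$\frac{mL^2}n\min\{p_{i+1},\tilde p_{a+1}\}\le\frac{2L^2(mR\|\tau\|_4)^4}{n\,h_ih_a^3}\le\frac{2\rho_a^2}{M^4}\cdot\frac{h_a}{h_i}.$$

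The last step uses $\Theta\ge MR\sqrt\kappa\,mn^{-1/4}\|\tau\|_4$. After multiplication by $\mu_i$, the factor $h_a/h_i$ cancels against (6). Together with (7), this yields

$$20^J\sum_i\mu_iY_i\le\frac{20^J(40+8J5^J)}{M^4}\sum_a\mu_a\rho_a^2r_a\le\frac18\sum_a\mu_a\rho_a^2r_a.$$

Hence $\mathbb E\Delta\le0$. ∎

In the model of [1] the profile is flat, so $\Gamma=O(1)$. Theorem 2 then requires

$$O\Big(\Big(\sqrt\kappa+\frac{n+n^{3/4}\sqrt\kappa}{KH}\Big)\log\frac1\varepsilon\Big)$$

periods of $\bar\tau+1$ iterations. Since $n^{3/4}\sqrt\kappa\le n+\kappa^2$, this is of no larger order than (2) for any $\bar\tau,\kappa\ge1$. It replaces $\bar\tau^2\kappa^3$ by $\sqrt\kappa$, divides the data term by $K$, and holds for every fixed arrival order.

## 5 Lower Bound

Chain constructions give the serial bound $n^{3/4}\sqrt\kappa$ under mean-square smoothness [18]. We need individually smooth losses and must account for delays. We therefore use spiked Wigner matrices, which Simchowitz, El Alaoui and Recht used to prove query lower bounds [19, 20]. Tracking the optimal posterior overlap is related to [21]. We distribute independent noisy copies of one spike over the slow workers.

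**Theorem 3.** *Let $\kappa\ge2$, $\varepsilon\le\kappa^{-4}(14n)^{-34}$ and $\delta_k\equiv\tau_k$. Consider a randomized algorithm, which may know the delays. Suppose that by time $T$ it outputs $w$ with $\mathbb E[P(w)-P^*]\le\varepsilon(P(0)-P^*)$, in every dimension and for all quadratic losses satisfying Assumption 1. Then, for an absolute constant $c>0$,*

$$T\ge c\,\Big(\frac{m\|\tau\|_\infty}{\log(14n)}+\sqrt\kappa\;\frac{\|\tau\|_2+mn^{-1/4}\|\tau\|_4}{\sqrt{1+\log K}}\Big)\log\frac1\varepsilon.$$

Throughout this section, $o(1)$ means convergence to zero in probability as $d\to\infty$ with all other parameters fixed. We write $\Pi_X$ for the orthogonal projection onto $X$. A GOE matrix is $(Z+Z^\top)/\sqrt{2d}$, where $Z$ has independent standard normal entries.

Take independent GOE matrices $W_1,\dots,W_N$ and independent vectors $v,z\sim\mathcal N(0,\mathrm I/d)$. For $\beta>0$, put

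$$C_i=\sqrt N\,W_i+vv^\top,\qquad b=\beta v+z.$$

**Lemma 4.** *Suppose an algorithm knows $b$, adaptively names points, evaluates products $C_ix$ at named points, and then stops. Assume the number of these operations is bounded independently of $d$. Let $X$ be the span of all named points, and $X_i$ the span of those multiplied by $C_i$. Then*

$$\|\Pi_Xv\|^2\le1-\Big(1+\beta^2+\frac1N\sum_{i=1}^N\|\Pi_{X_i}v\|^2\Big)^{-1}+o(1).$$

*Proof of Theorem 3.* Fix $\nu\le K$ and let $I=I_1\cup\dots\cup I_\nu$. We use two layouts.

- **Common matrix.** $N=1$, every sample in $I$ holds $C_1$, and $t_0=\tau_\nu$.
- **Separate matrices.** $N=|I|$, each sample in $I$ holds its own matrix, and $t_0=m\tau_\nu/2$.

Set $\Lambda=L|I|/(12n\sqrt N)$ and $\beta^2=2\lambda/\Lambda$. With $C_{(i)}$ the matrix held by sample $i$, define

$$\phi_i(x)=\frac\lambda2\|x\|^2-\Lambda\langle b,x\rangle+\mathbf 1_{\{i\in I\}}\frac{n\Lambda}{2|I|}\,x^\top(2\mathrm I-C_{(i)})x.$$

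The matrix $W=N^{-1/2}\sum_iW_i$ is GOE, and $\nabla^2f=\lambda\mathrm I+\Lambda(2\mathrm I-W-vv^\top)$. By Lemma 5 in the appendix, with probability tending to one, $f$ is convex and

$$\|\nabla^2\phi_i\|\le\lambda+6\sqrt N\,n\Lambda/|I|\le L.$$

So Assumption 1 holds with probability tending to one.

*The solution.* Define $q>1$ by $\sqrt q-1/\sqrt q=\beta$, and let $\sigma=1-1/q$. Then

$$q+1/q=2+\beta^2,\qquad\beta=\sigma\sqrt q,\qquad1+\beta^2+\sigma=q.$$

With $F=((q+1/q)\mathrm I-W)^{-1}$, the optimality condition reads $w^*=F(b+\langle v,w^*\rangle v)$. Lemma 5 gives

$$\langle v,w^*\rangle=\frac{v^\top Fb}{1-v^\top Fv}=q^{-1/2}+o(1),$$

$$\|w^*\|^2=\|F(z+\sqrt q\,v)\|^2+o(1)=\frac1{q-1}+o(1).$$

Therefore $\langle v,w^*\rangle/\|w^*\|=\sqrt\sigma+o(1)$.

*The progress of the algorithm.* Let $X^{-1}=\{0\}$. For $0\le s\le\bar s:=\lceil T/t_0\rceil$, let $X^s$ be spanned by $X^{s-1}$ and the points of all requests answered by, or pending at, time $st_0$. Include the output $w$ in $X^{\bar s}$. The number of these points is bounded independently of $d$. Put $c_s=\|\Pi_{X^s}v\|^2$ and $e_s=\sigma-c_s$.

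At time $st_0$, at least half of the spaces $X_i$ lie in $X^{s-1}$:

- With a common matrix, every answered request involving it was issued by time $(s-1)t_0$.
- With separate matrices, each worker $k\le\nu$ has answered at most $m/2$ requests issued after that time. These cover at most half of its samples.

Lemma 4 and convexity of $u\mapsto1/u$ now give

$$e_s\ge\frac1{q-(e_s+e_{s-1})/2}-\frac1q-o(1)\ge\frac{e_s+e_{s-1}}{2q^2}-o(1).$$

Since $e_{-1}=\sigma$ and $2q^2-1\le q^4$, induction yields $e_s\ge\sigma q^{-4(s+1)}-o(1)$.

Because $w\in X^{\bar s}$, we have $\langle v,w^*\rangle\le\sqrt{c_{\bar s}}\,\|w^*\|+\|v\|\,\|w-w^*\|$. Hence

$$\frac{\|w-w^*\|}{\|w^*\|}\ge\sqrt\sigma-\sqrt{c_{\bar s}}-o(1)\ge\frac{\sqrt\sigma}2\,q^{-4(\bar s+1)}-o(1).$$

The function $P$ is $\lambda$-strongly convex and $(L+\lambda)$-smooth. Also $\sigma\ge\sigma^2=\beta^2/q\ge24/(\kappa q)$. Averaging the assumed guarantee over admissible instances and letting $d\to\infty$, we obtain

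$$\varepsilon\ge\frac{\sigma\,q^{-8(\bar s+1)}}{4(\kappa+1)}\ge\kappa^{-2}q^{-8T/t_0-17}.$$

Since $\Lambda\ge L/(12n)$, we have $q\le2+\beta^2\le14n$. Since $\beta=2\sinh(\frac12\log q)$, we also have $\log q\le\beta$. The hypothesis on $\varepsilon$ then implies

$$T\ge\frac{t_0\log(1/\varepsilon)}{16\min\{\beta,\log(14n)\}}.$$

*Collecting the bounds.* Up to absolute constants, the two layouts show that $T/\log(1/\varepsilon)$ is at least each of

$$\sqrt\kappa\Big(\frac\nu K\Big)^{1/2}\tau_\nu,\qquad\frac{\sqrt\kappa\,m}{n^{1/4}}\Big(\frac\nu K\Big)^{1/4}\tau_\nu,\qquad\frac{m\tau_\nu}{\log(14n)}.$$

Summing the harmonic series gives $\|\tau\|_r^r\le(1+\log K)\max_\nu\frac\nu K\tau_\nu^r$. Maximizing each bound over $\nu$ proves the theorem. ∎

## 6 Conclusion

For convex sums of non-convex losses on partitioned data, (3) gives the optimal high-accuracy time up to $K^{o(1)}$ and a logarithm on the first term. Within these factors, unknown and moving stragglers cost no more than known and fixed ones.

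The result has limits. We do not know whether the factor $e^{O(\sqrt{\log K})}$ can be removed. The method needs the delay profile, and delays may not depend on its random choices. Its constants are large, and we report no experiments. The lower bound concerns high dimension and requests evaluated at one point, as in [1].

## References

[1] Z. Huo, H. Huang. Distributed asynchronous dual free stochastic dual coordinate ascent. arXiv:1605.09066.

[2] D. Garber, E. Hazan. Fast and simple PCA via convex optimization. 2015.

[3] S. Shalev-Shwartz. SDCA without duality. 2015.

[4] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. arXiv:1802.03866.

[5] R. Leblond, F. Pedregosa, S. Lacoste-Julien. Improved asynchronous parallel optimization analysis for stochastic incremental methods. JMLR, 2018.

[6] K. Zhou, A. M.-C. So, J. Cheng. Accelerating perturbed stochastic iterates in asynchronous lock-free optimization. arXiv:2109.15292.

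[7] A. Tyurin, K. Gruntkowska, P. Richtárik. Freya PAGE. arXiv:2405.15545.

[8] K. Mishchenko, F. Iutzeler, J. Malick. A distributed flexible delay-tolerant proximal gradient algorithm. arXiv:1806.09429.

[9] M. Glasgow, M. Wootters. Asynchronous distributed optimization with stochastic delays. arXiv:2009.10717.

[10] J. Zhang, P. Jaillet. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.

[11] D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization. arXiv:2411.14601.

[12] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.

[13] R. Monteiro, B. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. SIAM J. Optim., 2013.

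[14] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

[15] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

[16] Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. RECAPP: Crafting a more efficient catalyst for convex optimization. ICML, 2022.

[17] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC, 2017.

[18] D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. ICML, 2019.

[19] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[20] M. Simchowitz. On the randomized complexity of minimizing a convex quadratic function. 2018.

[21] M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. COLT, 2020.

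[22] G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge University Press, 2010.

## Appendix

### Proof of Lemma 1

Write $\rho=\rho_j$ and use downward induction on $j$. We first show

$$\mathbb E\bar g=\mathbb E[\nabla\Psi(\xi)+E'],\tag{8}$$

$$\mathbb E\Big[\Psi(x^+)-\ell_\Psi(y;\xi)+\frac{\|\bar g\|^2}{4\rho}\Big]\le\mathbb E\Big[\frac{\iota+1}2\Delta_\iota+\frac{\|E'\|^2}\rho+\frac\rho4\|\xi-y\|^2\Big].\tag{9}$$

If $j=J$, optimality in line 4 gives $\nabla\Psi(\xi)+E'=0=\bar g$. The bracket on the left of (9) equals $-\langle E',\xi-y\rangle$, and Young's inequality proves (9).

Let $j<J$. Write $N=N_j$, $A=A_N$ and $B_t=B(S_t,\alpha',\xi_t)$. By induction, $g_t$ and $\nabla\Psi(\xi_t)+B_t$ have the same expectation given the history before the $t$-th call. Averaging with weights $a_t/A$ proves (8).

The definition of $\Delta_t$, convexity of $\Psi$, and $a_t^2\le\eta_{j+1}A_t$ give

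$$A_t\Psi(x_t)\le A_{t-1}\Psi(x_{t-1})+a_t\ell_\Psi(y;\xi_t)+a_t\langle\nabla\Psi(\xi_t),u_t\rangle-\frac{a_t^2}2\|g_t\|^2+A_t\Delta_t.$$

The vector $u_t$ is known before the call. In expectation we may therefore replace $\nabla\Psi(\xi_t)$ by $g_t-B_t$ in the inner product. Since $z_{t-1}=(1+\rho a_t)u_t$,

$$a_t\langle g_t,u_t\rangle-\frac{a_t^2}2\|g_t\|^2=\frac{\|u_t\|^2-\|z_t\|^2}2\le\frac{\|z_{t-1}\|^2-\|z_t\|^2}2-\rho a_t\|u_t\|^2.$$

Also $-\langle B_t,u_t\rangle\le\|B_t\|^2/(2\rho)+\rho\|u_t\|^2/2$. Sum over $t$, divide by $A$, and use $A_t=\frac{t+1}2a_t$:

$$\mathbb E\Big[\Psi(x^+)-\ell_\Psi(y;\xi)+\frac Z2\Big]\le\mathbb E\Big[\frac{\iota+1}2\Delta_\iota+\frac{\|E'\|^2}{2\rho}\Big],\qquad Z:=\frac{\|z_N\|^2}A+\rho\sum_t\frac{a_t}A\|u_t\|^2.$$

Summing $z_t-z_{t-1}=-a_t(g_t+\rho u_t)$ gives $\bar g=-z_N/A-\rho\sum_t(a_t/A)u_t$. The choice of $N_j$ ensures $A\ge N^2/(64\rho_{j+1})\ge1/\rho$. By Cauchy–Schwarz,

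$$\|\bar g\|^2\le(1/A+\rho)Z\le2\rho Z.$$

This proves (9).

Line 6 can be written as $g=\bar g-\rho(\xi-y)+E''-E'$. By (8), $\mathbb Eg=\mathbb E[\nabla G(\xi)+E'']$. The fresh entries of $\alpha''$ are unbiased at $\xi$, and the others equal $\alpha_k$. Thus $\mathbb EE''=\mathbb EB(S,\alpha,\xi)$, which gives the first claim.

Finally,

$$G(x^+)-\ell_G(y;\xi)\le\Psi(x^+)-\ell_\Psi(y;\xi)-\frac\rho2\|\xi-y\|^2,$$

$$\frac{\eta_j}2\|g\|^2\le\frac1{8\rho}\big(\|\bar g\|^2+\rho^2\|\xi-y\|^2+\|E'\|^2+\|E''\|^2\big).$$

Adding these and applying (9) gives the second claim. ∎

### Proof of Lemma 2

Each selection is independent of the inner calls among which it chooses. We may therefore apply Lemma 1 recursively, obtaining

$$\mathbb E\Delta\le\mathbb E\sum_j\mu_j\Big(2\|E'_j\|^2+2\|E''_j\|^2-\frac{\rho_j^2}8r_j\Big),\tag{10}$$

where $E'_j$ and $E''_j$ belong to level $j$ of the path.

Now condition on all selections. They are independent of the mini-batches, so each mini-batch is still fresh when it is used. The path, the weights $\mu_j$, and all sets of workers become deterministic.

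Each estimate appearing in $E'_j$ or $E''_j$ was produced at some level $i\le j$ of the path. Grouping by $i$ splits either error into at most $J$ blocks of the form

$$\sum_{k\in U}\big(\hat g_k(u)-\nabla f_k(\xi)\big),\qquad u\in\{y^{(i)},\xi\}.$$

The estimates in one block come from a single refresh with snapshots $\tilde w^{(i)}$.

Every such block has $|U|\le p_{i+1}K$. If $i<j$, its members all failed the same refresh at level $i+1$. If $i=j<J$, they belong to $S'$ and so failed line 5 at level $j+1$. If $i=j=J$, the bound holds because $p_{J+1}=2$.

Separate the sampling noise from the change of point. Each $f_k$ is $(L/K)$-smooth, so the expected squared norm of a block is at most

$$\mathbb E\Big[2(p_{i+1}L)^2r_i+2\sum_{k\in U}V_k(u,\tilde w_k^{(i)})\Big].$$

We have $V_k(u,\tilde w_k^{(i)})\le2V_k(u,\xi)+2V_k(\xi,\tilde w_k^{(i)})$. By (4) and $|U|\le|U|^2$, we also have $\sum_{k\in U}V_k(u,\xi)\le(p_{i+1}L)^2r_i$. The display is therefore at most $\mathbb EY_i$.

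It follows that $\mathbb E\|E'_j\|^2$ and $\mathbb E\|E''_j\|^2$ are each at most $J\sum_{i\le j}\mathbb EY_i$. By (6), the error terms in (10) total at most

$$4J^25^J\sum_i\mu_i\,\mathbb EY_i\le20^J\sum_i\mu_i\,\mathbb EY_i.$$

Averaging over the selections completes the proof. ∎

### Proof of Lemma 3

A call at level $j$ spends at most $4h_j$ on its pass and $4h_j$ on its two refreshes. Since $N_j\le9h_j/h_{j+1}$, one call at level 1 contains at most $9^{j-1}h_1/h_j$ calls at level $j$. It therefore takes time at most $8h_1\sum_j9^{j-1}\le9^Jh_1$. A stage has $N_0-1\le12\Theta/h_1$ such calls, which proves the time bound.

By convexity of $P$,

$$\begin{aligned}A_t(P(x_t)-P^*)\le{}&A_{t-1}(P(x_{t-1})-P^*)+a_t\langle\nabla P(\xi_t),z_{t-1}-w^*\rangle-\frac{a_t^2}2\|g_t\|^2\\&+A_t\Delta_t-A_{t-1}D_P(x_{t-1},\xi_t).\end{aligned}$$

The second line has nonpositive expectation, because $A_t\le3A_{t-1}$ for $t\ge2$. Since $S_t=\emptyset$, Lemma 1 lets us replace $\nabla P(\xi_t)$ by $g_t$ in expectation. Hence

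$$\mathbb E\Big[A_t(P(x_t)-P^*)+\frac12\|z_t-w^*\|^2\Big]$$

is nonincreasing in $t$. Using $\frac12\|w-w^*\|^2\le(P(w)-P^*)/\lambda$, the stage multiplies the expected gap by at most

$$\frac{A_1+1/\lambda}{A_{N_0}}\le\frac{2+64(\Theta/h_1)^2}{N_0^2}\le\frac{66}{144}<\frac12.\qquad∎$$

### Proof of Lemma 4

Condition on the algorithm's random seed. Whenever a point $x$ is named, also reveal $\langle v,x\rangle$. We claim that, given everything revealed so far,

$$v\sim\mathcal N\Big(\hat v,\frac{\Pi_{X^\perp}}{d\,\zeta}\Big),\qquad\zeta=1+\beta^2+\frac1N\sum_i\|\Pi_{X_i}v\|^2,\tag{11}$$

where $\hat v$ is the conditional mean. This holds after observing $b$. Revealing $\langle v,x\rangle$ preserves it, with $X$ enlarged.

Consider a new product with $C_i$. By linearity, we may assume it is $C_iu$ for a unit vector $u\in X$ orthogonal to the current $X_i$. Its component in $X_i$ is already known by symmetry of $C_i$.

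Given $v$ and the past, the compressions of the $W_i$ to the spaces $X_i^\perp$ are independent GOE blocks with the original entry variances. This follows by induction: after a rotation determined by the past, a product reveals one row and column, and the remaining entries are independent of them. Hence the component of $C_iu$ in $X_i^\perp$ is Gaussian, with mean $\langle v,u\rangle\Pi_{X_i^\perp}v$ and covariance $N(\Pi_{X_i^\perp}+uu^\top)/d$.

Its parts in $X\cap X_i^\perp$ and in $X^\perp$ have independent noise. The law of the first part depends only on the known vector $\Pi_Xv$. The second part equals $\langle v,u\rangle\Pi_{X^\perp}v$ plus isotropic noise of variance $N/d$. Bayes' rule therefore adds $\langle v,u\rangle^2/N$ to $\zeta$. This proves (11).

By (11), $\Pi_Xv=\Pi_X\hat v$. Since $\dim X$ is bounded, $\|v-\hat v\|^2=1/\zeta+o(1)$. Moreover,

$$\mathbb E\langle\hat v,v-\hat v\rangle^2\le\mathbb E\|\hat v\|^2/d\le1/d.$$

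Together with $\|v\|^2=1+o(1)$, these give

$$\|\Pi_Xv\|^2\le\|\hat v\|^2=1-1/\zeta+o(1).\qquad∎$$

### Extra Lemma

**Lemma 5.** *Let $W$ be GOE and $v,z\sim\mathcal N(0,\mathrm I/d)$, all independent. Fix $q>1$ and put $F=((q+1/q)\mathrm I-W)^{-1}$. As $d\to\infty$, the following limits hold in probability:*

$$\|W\|\to2,\qquad v^\top Fv\to\frac1q,\qquad v^\top F^2v,\;z^\top F^2z\to\frac1{q^2-1},\qquad v^\top Fz,\;v^\top F^2z\to0.$$

*Moreover, $\lambda_{\max}(W+vv^\top)\le2+o(1)$.*

*Proof.* We use two classical facts [22, Section 2.1]: $\|W\|\to2$, and the empirical spectral law of $W$ converges to the semicircle law $\varrho$ on $[-2,2]$.

For $\gamma=q+1/q$, one has $\int(\gamma-x)^{-1}d\varrho=1/q$. Differentiating gives $\int(\gamma-x)^{-2}d\varrho=1/(q^2-1)$. Given $W$, and on the event that $\|F\|$ is bounded, the quadratic forms have the normalized traces as means, the mixed forms have mean zero, and all variances are $O(1/d)$. The limits follow.

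Finally, $F\succ0$ and $v^\top Fv<1$ imply $W+vv^\top\prec(q+1/q)\mathrm I$. This holds with probability tending to one for every $q>1$, which proves the last claim. ∎
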